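# COUNTING THE MODES OF THE STRUCTURED t-LIKELIHOOD: POLYNOMIAL GROWTH AND NP-HARDNESS FOR TOEPLITZ SCATTER MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step estimators of a structured scatter matrix are motivated by the non-convexity of the t-likelihood. This paper asks how many local maxima that likelihood can have, in the worst case over samples of size $N>m$ in $\mathbb C^m$, with zero mean and $d>0$ known degrees of freedom. The Gaussian count is bounded independently of $N$. The t count remains bounded for linear structures with one parameter, where its maximum is exactly $m$. For the Hermitian Toeplitz structure with $m\ge3$, however, it grows at least as $N^{m-2}$ and at most as $N^{2m-1}$. For the worst linear structure with $P$ parameters, $2\le P\le m$, its order lies between $N^{P-1}$ and $N^P$. The same construction shows that, for every fixed rational $d>0$ and with $m$ part of the input, approximating the maximal Toeplitz log-likelihood within an additive constant is NP-hard.

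***Index Terms*—** Structured covariance matrix, t-distribution, Toeplitz structure, local maxima, NP-hardness.

## 1. INTRODUCTION

Covariance matrices in array processing often have a known linear structure, such as the Toeplitz structure, and the t-distribution is a standard model for heavy-tailed observations. In this setting, Mériaux et al. [1] compute the unstructured Maximum Likelihood (ML) estimate and then fit the structure by weighted least squares. They take this route because the structured likelihood is non-convex, and they show that the result is asymptotically efficient.

Non-convexity alone says little about the difficulty being avoided, since the unstructured t-likelihood is also non-convex and has a single maximum. The Gaussian likelihood can have several local maxima on a structure, but their number is bounded whatever the sample size. The t-likelihood does not reduce to a sample covariance, which raises a question: *can more observations create more local maxima?* We show that they cannot when the structure has one parameter, and that they can in the Toeplitz example of [1]. In that example the likelihood can encode an arbitrary system of real linear equations, which also makes its maximization NP-hard.

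Section 2 reviews earlier work, and Section 3 states the problem. Section 4 constructs the samples. Section 5 contains the three theorems, and Section 6 evaluates the Toeplitz lower bound in the setting of [1].

Throughout, $|A|$ is the determinant of $A$, $A^H$ is its conjugate transpose, and $e_i$ is the $i$-th coordinate vector. The cone of Hermitian positive definite $m\times m$ matrices is $\mathscr P_m$. For $R\in\mathscr P_m$ we write $\|y\|_R^2=y^HR^{-1}y$.

## 2. RELATION TO PRIOR WORK

Uniqueness of the unstructured estimate was proved in [2], and it extends to geodesically convex structures [3, 4]. Toeplitz ML estimation goes back to [5] in the Gaussian case, and local algorithms for heavy-tailed data are given in [6]. The landscape results that we know for linear structures are Gaussian. They include concavity on a region that contains the true matrix with high probability [7], algebraic counts of critical points [8], and an analysis of a spectral parameterization of Toeplitz matrices [9].

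Mode counts that grow with $N$ are known in other models, notably Cauchy location [10] and Gaussian mixtures [11]. Freeing the scale removes the extra modes of the Cauchy model [12]. Our proofs borrow three ideas:

- Exact fits make t-regression likelihoods unbounded [13].
- Maximizing the number of satisfied linear equations is NP-hard [14].
- The Cauchy kernel obeys a rule of signs [15].

The new step is to realize such a regression inside the Toeplitz cone, with all parameters free, the scale included. We know of no earlier mode count growing with $N$, and no hardness result, for the Toeplitz t-likelihood.

## 3. BACKGROUND AND PROBLEM SETUP

### 3.1. The likelihood

Let $y_1,\dots,y_N\in\mathbb C^m$ with $N>m$, let $d>0$, and put $b=(d+m)/N$. Up to a constant, the negative log-likelihood per observation is

$$\mathcal L(R)=\log|R|+b\sum_{n=1}^N\log\Big(1+\frac{\|y_n\|_R^2}{d}\Big). \tag{1}$$

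The matrix determinant lemma gives the equivalent form

$$\mathcal L(R)=b\sum_{n=1}^N\log\big|R+y_ny_n^H/d\big|-(d+m-1)\log|R|. \tag{2}$$

Let $R'$ be the leading block of $R$ of size $m-1$, let $r$ hold the first $m-1$ entries of its last column, and let $y'$ hold the first $m-1$ entries of $y$. Define the prediction error filter $a=(-R'^{-1}r,\,1)$ and its variance $\sigma=R_{mm}-r^HR'^{-1}r$. Then

$$|R|=\sigma|R'|,\qquad \|y\|_R^2=\|y'\|_{R'}^2+|a^Hy|^2/\sigma. \tag{3}$$

### 3.2. Problem setup

A *linear structure with $P$ parameters* is a nonempty set

$$\mathscr S=\Big\{X_0+\sum_{p=1}^P\mu_pX_p:\ \mu\in\mathbb R^P\Big\}\cap\mathscr P_m,$$

where the $X_p$ are Hermitian and $X_1,\dots,X_P$ are linearly independent. The Toeplitz structure $\mathscr T_m$ has $P=2m-1$.

A *mode* is a stationary point of $\mathcal L$ on $\mathscr S$ whose Hessian in $\mu$ is positive definite. We study $\mathcal M_N(\mathscr S)$, the largest number of modes over all samples of size $N$. Modes persist under small changes of the sample, by the implicit function theorem. Hence $\mathcal M_N(\mathscr S)$ is attained on an open set of samples, which has positive probability under every t-distribution.

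**Lemma 1.** Let $\mathcal K_1,\dots,\mathcal K_q$ be compact subsets of $\mathscr S$. Suppose that the minimum of $\mathcal L$ on each is smaller than its minimum on the boundary, taken relative to $\mathscr S$. Then there are arbitrarily close samples for which the minimum on each $\mathcal K_i$ is attained at a mode interior to $\mathcal K_i$.

*Proof.* The strict inequalities survive small changes of the sample. It therefore suffices to show that all stationary points are nondegenerate for almost every sample. We have

$$\partial\mathcal L/\partial\mu_p=\mathrm{Tr}\big[R^{-1}X_pR^{-1}(R-bUU^H)\big],$$

where $U$ has columns $u_n=y_n/(d+\|y_n\|_R^2)^{1/2}$. For fixed $R$, the map $y_n\mapsto u_n$ is a local diffeomorphism. The map $U\mapsto UU^H$ into the Hermitian matrices is a submersion wherever $U$ has rank $m$. Thus the gradient is a submersion, as a function of $\mu$ and the sample, whenever the sample spans $\mathbb C^m$. By the parametric transversality theorem [16], zero is a regular value of the gradient for almost every fixed sample. ∎

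## 4. PROPOSED CONSTRUCTION

The construction has two steps. The first identifies regression coefficients among the parameters of the structure. The second converts a system of equations in these coefficients into a sample.

### 4.1. Step 1: a regression inside the structure

We say that $\mathscr S$ *hosts a regression of dimension $k$* if there are a vector $v\in\mathbb C^m$, an injective real-linear map $z:\mathbb R^k\times\mathbb R\to\mathbb C^m$ and a continuous map $\beta:\mathscr S\to\mathbb R^k$ with the following properties.

**(H1)** For all $R\in\mathscr S$, $\ |R|\,(1+\|v\|_R^2)^{m-1}\ge\sigma$.

**(H2)** For all $R\in\mathscr S$ and all $(g,h)$, $\ \|z(g,h)\|_R^2\ge(g^T\beta(R)-h)^2/\sigma$.

**(H3)** For each $\beta_0\in\mathbb R^k$ with $\|\beta_0\|_1\le1/8$, there are matrices $R_s\in\mathscr S$, $0<s\le1$, such that:

- $\beta(R_s)\to\beta_0$ as $s\to0$, and $|R_s|\le3^ms$;
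- $\|y\|_{R_s}^2\le3\|y\|^2/s$ for all $y$;
- $\|y\|_{R_s}^2\le3\|y\|^2$ for $y=v$ and for every $y=z(g,g^T\beta_0)$.

**Lemma 2.**
(i) For $m\ge3$, $\mathscr T_m$ hosts a regression of dimension $m-2$.
(ii) For $2\le P\le m$, some linear structure with $P$ parameters hosts a regression of dimension $P-1$.

*Proof.* (i) Put $k=m-2$. Call $\alpha\in\mathbb C^k$ *symmetric* if $\alpha_{k+1-j}=\bar\alpha_j$ for all $j$. Let $B$ be the invertible $k\times k$ matrix with columns $e_j+e_{k+1-j}$ and $\mathrm i(e_j-e_{k+1-j})$ for $j\le k/2$, together with $e_{(k+1)/2}$ if $k$ is odd. For real $\beta_0$, the vector $B\beta_0$ is symmetric and $\|B\beta_0\|_1\le2\|\beta_0\|_1$.

Write the filter of $R$ as $a=(a_1,\alpha(R),1)$, and set

$$v=e_1-e_m,\qquad z(g,h)=(0,\,B^{-H}g,\,-h),\qquad \beta(R)=\mathrm{Re}\big(B^{-1}\alpha(R)\big).$$

Then $\mathrm{Re}(a^Hz(g,h))=g^T\beta(R)-h$, so (H2) follows from (3).

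For (H1), let $D_j$ be the determinant of the leading $j\times j$ block of $R$, with $D_0=1$. The ratio $D_{j+1}/D_j$ is the error variance of linear prediction from $j$ past values, so it is non-increasing in $j$. Hence

$$|R'|=D_{m-1}\ge(D_{m-1}/D_{m-2})^{m-1}.$$

Since $v'=e_1$ and $R'$ is Toeplitz, (3) gives $\|v\|_R^2\ge(R'^{-1})_{11}=D_{m-2}/D_{m-1}$. Therefore $|R'|\,\|v\|_R^{2(m-1)}\ge1$, which implies (H1).

For (H3), put $\alpha=B\beta_0$ and $a_0=(1,\alpha,1)$, so that $\|\alpha\|_1\le1/4$. We construct a Toeplitz matrix $T=(t_{i-j})$ with $t_0=1$, $t_{-j}=\bar t_j$ and $Ta_0=0$. Consider the equations

$$t_i=-\tfrac12\sum_{j=1}^k t_{i-j}\alpha_j,\qquad i=1,\dots,k. \tag{4}$$

The right side is a contraction in $t=(t_1,\dots,t_k)$ for the $\ell_1$ norm, with constant at most $1/4$. Its fixed point satisfies $\|t\|_1\le\frac18(1+2\|t\|_1)$, so $\|t\|_1\le1/6$.

The symmetry of $\alpha$ and (4) give $\bar t_{k+1-i}=t_i$. Consequently, for $1\le i\le k$,

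$$(Ta_0)_{i+1}=t_i+\sum_jt_{i-j}\alpha_j+\bar t_{k+1-i}=0.$$

Choose $t_{m-1}$ so that $(Ta_0)_m=0$. The first entry of $Ta_0$ is the conjugate of the last, so it vanishes too.

The block $T'$ involves only $t_0,\dots,t_k$, and Gershgorin's theorem gives $T'\succeq\frac23I$. By interlacing, $T$ has one zero eigenvalue and $m-1$ eigenvalues at least $2/3$, whose sum is $m$.

Take $R_s=T+sI$. Then $R_s\succeq sI$, and $|R_s|\le3^ms$ by the arithmetic-geometric mean inequality. Moreover $\|y\|_{R_s}^2\le\frac32\|y\|^2$ for $y\perp a_0$, which covers $v$ and $z(g,g^T\beta_0)$. Finally, the filter of $R_s$ tends to $a_0$ because $T'$ is invertible, so $\beta(R_s)\to\beta_0$.

(ii) Take the matrices with $R'=I$, with $r=(\beta,0)$ for some $\beta\in\mathbb R^{P-1}$, and with $R_{mm}$ free. Set $v=0$ and $z(g,h)=(g,0,h)$. Here $|R|=\sigma$ and $a=(-\beta,0,1)$, so (3) gives (H1) and (H2). It also gives (H3) for the matrix $R_s$ with $\beta=\beta_0$ and $\sigma=s$. ∎

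### 4.2. Step 2: from equations to observations

Suppose that $\mathscr S$ hosts a regression of dimension $k$. Put

$$\ell=\Big\lceil\frac N{d+m}\Big\rceil,\qquad\theta=1-b(\ell-1),$$

so that $b\ell\ge1$ and $\theta>0$. Consider $J$ real equations $g_j^T\beta=h_j$, with $(g_j,h_j)\neq0$ and

$$\ell\le J\le N-(m-1)\ell-2m. \tag{5}$$

For $0<\eta\le1$, the sample consists of the $J$ points $z_j=z(g_j,h_j)$ and the $N-J$ *anchors*

$$w_i=v+\eta\,(\tau_i,\tau_i^2,\dots,\tau_i^m)^T,\qquad\tau_i=i/N,\quad 1\le i\le N-J. \tag{6}$$

We use the following constants, none of which depends on $\eta$:

$$\Lambda=(m+1)N^m,\qquad Z=\max\big\{6\|v\|^2+6m,\ 3\max_j\|z_j\|^2\big\},$$

$$C_1=\log d+(m-1)\log(1+d\Lambda^2),\qquad C_2=m\log3+(d+m)\log(1+Z/d).$$

**Lemma 3.** This sample has the following properties.

(a) The sublevel sets of $\mathcal L$ in $\mathscr P_m$ are compact.

(b) If $R\in\mathscr S$ and $|g_j^T\beta(R)-h_j|\ge\delta>0$ for at least $\ell$ indices $j$, then $\mathcal L(R)\ge2\log\delta-C_1$.

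(c) If $\|\beta_0\|_1\le1/8$ and $\beta_0$ violates at most $\ell-1$ equations, then the matrix $R_s$ of (H3) with $s=\eta^2$ satisfies $\mathcal L(R_s)\le C_2+2\theta\log\eta$.

*Proof.* (a) A proper subspace contains at most $m$ anchors, because a nonzero linear form applied to (6) is a nonzero polynomial in $\tau_i$ of degree at most $m$. We can therefore extract $\ell+1$ disjoint bases greedily. The first $\ell$ each consist of one $z_j$ and $m-1$ anchors, and the last consists of $m$ anchors. By (5), more than $m$ unused anchors remain at every choice.

If the columns $y$ of a matrix $Y$ form one of these bases, Hadamard's inequality gives

$$\prod_y\big(1+\|y\|_R^2/d\big)\ge\big|I+Y^HR^{-1}Y/d\big|\ge|I+cR^{-1}|,$$

for some $c>0$ common to all $\ell+1$ bases. In terms of the eigenvalues $\lambda_i$ of $R$,

$$\mathcal L(R)\ge\sum_{i=1}^m\big[\log\lambda_i+b(\ell+1)\log(1+c/\lambda_i)\big].$$

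Since $b(\ell+1)>1$, each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$.

(b) Lagrange interpolation at $\tau=0$ expresses $v$ as a combination of any $m+1$ anchors, with coefficients of modulus at most $N^m$. Hence all but at most $m$ anchors satisfy $\|w_i\|_R\ge\|v\|_R/\Lambda$. By (5), these anchors have total weight at least $b(N-J-m)\ge m-1$ in (1). Using (H2) and $b\ell\ge1$, we obtain

$$\mathcal L(R)\ge\log|R|+(m-1)\log\Big(1+\frac{\|v\|_R^2}{d\Lambda^2}\Big)+\log\Big(1+\frac{\delta^2}{d\sigma}\Big).$$

By (H1) and the inequality $1+x/c\ge(1+x)/(1+c)$, the first two terms sum to at least $\log\sigma-(m-1)\log(1+d\Lambda^2)$. The last term is at least $\log(\delta^2/d)-\log\sigma$.

(c) By (H3), each anchor satisfies

$$\|w_i\|_{R_s}^2\le6\|v\|^2+6m\eta^2/s\le Z.$$

A satisfied equation has $\|z_j\|_{R_s}^2\le Z$, and a violated one has $1+\|z_j\|_{R_s}^2/d\le(1+Z/d)/s$. Substitution in (1) gives $\mathcal L(R_s)\le C_2+\log s-b(\ell-1)\log s$. ∎

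## 5. NUMBER OF MODES AND COMPLEXITY

With one parameter, the stationarity equation obtained from (2) can have degree proportional to $N$. Nevertheless, few of its roots correspond to positive definite matrices.

**Theorem 1.** Let $d>0$ and $N>m$. On every linear structure with one parameter, and for every sample, $\mathcal L$ is either constant or has at most $2m-1$ stationary points. In particular $\mathcal M_N(\mathscr S)\le m$, and equality holds for some such structure.

*Proof.* After a change of basis, the structure is $R(t)=I+tX$ with $X\ne0$. Let $\mathcal E$ consist of $0$ and the eigenvalues of $X$, and let $\lambda_-<\lambda_+$ be its extreme points. The domain is the interval on which $1+t\lambda>0$ for all $\lambda\in[\lambda_-,\lambda_+]$.

For $A_n=I+y_ny_n^H/d\succeq I$, the eigenvalues of $A_n^{-1/2}XA_n^{-1/2}$ lie in $[\lambda_-,\lambda_+]$. Factoring the determinants in (2) thus gives a finite sum

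$$\mathcal L(R(t))=\text{const}+\sum_{\lambda\in[\lambda_-,\lambda_+]}c_\lambda\log(1+t\lambda).$$

The coefficient $c_0$ has no effect, and we choose it so that $\sum_\lambda c_\lambda=0$. Negative coefficients occur only on $\mathcal E$, which consists of the two endpoints and at most $m-1$ interior points. The ordered sequence $(c_\lambda)$ therefore has $\nu\le2m$ sign changes. Moreover,

$$-t\,\frac{\mathrm d}{\mathrm dt}\mathcal L(R(t))=G(t):=\sum_\lambda\frac{c_\lambda}{1+t\lambda}.$$

Suppose that the $c_\lambda$ are not all zero and that $G$ has $\nu+1$ zeros $t_0,\dots,t_\nu$ in the domain, counted with multiplicity. Partial fractions in $\lambda$ then give

$$\sum_\lambda\frac{c_\lambda Q(\lambda)}{\prod_{j=0}^\nu(1+t_j\lambda)}=0$$

for every polynomial $Q$ of degree at most $\nu$. Some such $Q$ has the sign of $c_\lambda$ wherever $c_\lambda\neq0$. All denominators are positive, so this is a contradiction.

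Hence $G$ has at most $2m$ zeros, and one is accounted for by the factor $t$. This leaves at most $2m-1$ stationary points. Two modes are always separated by a local maximum of $\mathcal L$, so there are at most $m$ modes.

For equality, take $R(t)=\mathrm{diag}(A^2,A^4,\dots,A^{2m})+tI$. Let all observations equal a vector whose $j$-th entry has squared modulus $A^{m+1+j}$. As $A\to\infty$, the quantity $\mathcal L(R(A^u))/\log A$ tends to

$$\phi(u)=\sum_{j=1}^m\max(u,2j)+(d+m)\max\Big\{0,\ \max_j\big[m+1+j-\max(u,2j)\big]\Big\}.$$

For $1\le i\le m$,

$$\phi(2i+1)-\phi(2i)=i-(d+m)<0,\qquad\phi(2i+2)-\phi(2i+1)=i>0.$$

For large $A$, Lemma 1 applies to the $m$ intervals $A^{2i}\le t\le A^{2i+2}$ and yields $m$ modes. ∎

**Theorem 2.** Let $d>0$ and $\ell=\lceil N/(d+m)\rceil$. Every linear structure with $P$ parameters satisfies

$$\mathcal M_N(\mathscr S)\le\big(m(N+1)\big)^P.$$

If $N\ge4m(d+m)/d$, the following lower bounds hold.

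(i) For $m\ge3$,

$$\mathcal M_N(\mathscr T_m)\ \ge\ \binom{\ell+m-3}{m-2}\ \ge\ \frac1{(m-2)!}\Big(\frac N{d+m}\Big)^{m-2}.$$

(ii) For $2\le P\le m$, the structure of Lemma 2(ii) has $\mathcal M_N(\mathscr S)\ge\binom{\ell+P-2}{P-1}$.

In both cases, for any $H>0$, the sample can be chosen so that $\mathcal L$ rises at least $H$ above both endpoints along every path in the structure joining two of the constructed modes.

*Proof.* Multiply the gradient of (2) by its $N+1$ determinants, which are positive on $\mathscr S$. This gives $P$ polynomial equations in $\mu$ of degree less than $m(N+1)$, and each mode is a nondegenerate solution. Bézout's theorem bounds the number of such solutions by the product of the degrees [17].

For the lower bounds, Lemma 2 reduces the problem to finding $\binom{\ell+k-1}{k}$ modes in a structure hosting a regression of dimension $k$, where $1\le k\le m-1$. Take $J=\ell+k-1$. Since

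$$N-m\ell>\frac{Nd}{d+m}-m\ge3m,$$

condition (5) holds. Choose

$$g_j=(1,j,\dots,j^{k-1})^T,\qquad h_j=\epsilon j^k,\qquad1\le j\le J.$$

The residual $g_j^T\beta-h_j$ is a polynomial in $j$ of degree exactly $k$. Each $k$-subset $S$ of the equations thus has a unique solution $\beta_S$, which violates the other $\ell-1$ equations. These $\binom Jk$ solutions are distinct. For small $\epsilon>0$, they all satisfy $\|\beta_S\|_1\le1/8$.

Surround them by disjoint closed balls $\mathcal B_S$. A point on the boundary of one of these balls satisfies at most $k-1$ equations, so it has at least $\ell$ nonzero residuals. By compactness, there is $\delta>0$ such that every such point has at least $\ell$ residuals of modulus at least $\delta$.

Put $\omega=2\log\delta-C_1$, which does not depend on $\eta$, and define

$$\mathcal K_S=\{R\in\mathscr S:\ \beta(R)\in\mathcal B_S,\ \mathcal L(R)\le\omega\}.$$

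These sets are disjoint, and they are compact by Lemma 3(a). By Lemma 3(b), a point of $\mathcal K_S$ with $\mathcal L(R)<\omega$ has $\beta(R)$ interior to $\mathcal B_S$, so it is interior to $\mathcal K_S$. Hence $\mathcal L=\omega$ on the boundary of $\mathcal K_S$.

For small $\eta$, Lemma 3(c) and (H3) provide a point in every $\mathcal K_S$ with $\mathcal L\le\omega-H-2$. Apply Lemma 1 with a perturbation that changes $\mathcal L$ by less than $1$ on these sets. Each $\mathcal K_S$ then contains a mode of value at most $\omega-H-1$, and any path leaving $\mathcal K_S$ reaches a value of at least $\omega-1$. ∎

The restriction $m\ge3$ is necessary. Along a geodesic $A\,\mathrm{diag}(e^{t\lambda_i})A^H$ of $\mathscr P_m$, the function (1) is a linear term plus log-sum-exp terms, so it is convex [3, 4]. The structure $\mathscr T_2$ is the fixed set of conjugation combined with reversal of the indices, so it contains the geodesic joining any two of its points. It therefore has at most one mode.

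For the Gaussian criterion $\log|R|+\frac1N\sum_n\|y_n\|_R^2$, multiplying the gradient by $|R|^2$ gives equations of degree at most $2m-1$. There are then at most $(2m-1)^P$ modes for every $N$. By Theorem 2, no bound independent of $N$ exists on $\mathscr T_m$, $m\ge3$, for any finite $d$.

**Theorem 3.** Fix a rational $d>0$. Given $m$ and a sample with rational real and imaginary parts, it is NP-hard to compute $\min_{R\in\mathscr T_m}\mathcal L(R)$ within additive error $1$. This holds even when the input is restricted to samples for which both the Toeplitz and the unstructured ML estimates exist.

*Proof.* We reduce from Subset Sum, which is NP-complete [18]. Given positive integers $\xi_1,\dots,\xi_k$ and $\xi_0$, it asks whether $\sum_i\xi_ix_i=\xi_0$ for some $x\in\{0,1\}^k$. Put

$$m=k+2,\qquad\ell=\max\{k+1,\lceil3m/d\rceil\},\qquad N=\lfloor\ell(d+m)\rfloor.$$

Then $\lceil N/(d+m)\rceil=\ell$ and $\theta\ge1/N$. In the variable $x=8k\beta$, take the following $J=\ell+k$ equations:

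- $x_i=0$ and $x_i=1$, for $1\le i\le k$;
- $\sum_i\xi_ix_i=\xi_0$;
- $\ell-k-1$ copies of $0=1$.

Condition (5) holds because $N>m\ell+3m-1$. Form the sample of Section 4.2 for $\mathscr T_m$. Both ML estimates exist by Lemma 3(a).

If the instance has a solution $x$, then $\beta_0=x/(8k)$ has $\|\beta_0\|_1\le1/8$ and violates exactly $\ell-1$ equations. Lemma 3(c) gives

$$\min_{\mathscr T_m}\mathcal L\le C_2+(2/N)\log\eta. \tag{7}$$

Suppose instead that there is no solution, and put $\delta=1/(2+2\sum_{i\ge1}\xi_i)$. For every real $x$, the $k$ pairs and the copies of $0=1$ supply $\ell-1$ residuals of modulus at least $\delta$. If all other residuals were smaller than $\delta$, then $x$ would lie within $\delta$, coordinatewise, of a binary vector $\bar x$ with $|\sum_i\xi_i\bar x_i-\xi_0|<1/2$. This vector would be a solution. Hence at least $\ell$ residuals have modulus at least $\delta$, and Lemma 3(b) gives

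$$\min_{\mathscr T_m}\mathcal L\ge2\log\delta-C_1. \tag{8}$$

The quantities $N$, $|C_1|$, $C_2$ and $|\log\delta|$ are polynomially bounded in the length of the instance. We can therefore compute an integer $L_0$ below the right side of (8), and a polynomially bounded integer $M$ such that $\eta=2^{-M}$ makes the right side of (7) at most $L_0-3$. The resulting sample is rational and has polynomial bit length. An approximation within $1$ of its minimum decides the instance. ∎

## 6. NUMERICAL VALUES

Table 1 evaluates the binomial lower bound of Theorem 2(i) for $d=5$. The row $m=4$ uses the dimension, degrees of freedom and tabulated sample sizes of [1]. The entries are proved worst-case bounds, and no simulation is involved.

| | $N=100$ | $N=500$ | $N=1000$ |
|---|---|---|---|
| $m=3$ | 13 | 63 | 125 |
| $m=4$ | 78 | 1,596 | 6,328 |
| $m=8$ | 1,716 | 7,059,052 | 350,161,812 |

**Table 1.** Number of modes of the Toeplitz t-likelihood guaranteed on some open set of samples.

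The constructed samples are far from typical, since most of their points cluster around $e_1-e_m$. The bounds thus do not conflict with the efficiency result of [1], and they do not estimate the number of modes for typical t-distributed data.

## 7. CONCLUSION

On linear structures with one parameter, the t-likelihood has at most $m$ modes whatever the sample size, and this bound is attained. On the Toeplitz structure with $m\ge3$, the worst-case number grows polynomially in $N$, with an exponent between $m-2$ and $2m-1$. We have not determined the exact exponent, nor closed the gap between $P-1$ and $P$ for general structures.

For every fixed rational $d>0$, Toeplitz likelihood maximization is NP-hard when the dimension is part of the input. This gives a worst-case justification for replacing it with a tractable, asymptotically efficient procedure such as that of [1].

## 8. REFERENCES

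[1] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, and P. Forster, "Efficient estimation of scatter matrix with convex structure under t-distribution," in *Proc. IEEE ICASSP*, 2018.

[2] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *The Annals of Statistics*, vol. 19, 1991.

[3] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Transactions on Signal Processing*, vol. 60, 2012.

[4] L. Dümbgen and D. E. Tyler, "Geodesic convexity and regularized scatter estimators," arXiv:1607.05455, 2016.

[5] J. P. Burg, D. G. Luenberger, and D. L. Wenger, "Estimation of structured covariance matrices," *Proceedings of the IEEE*, vol. 70, 1982.

[6] Y. Sun, P. Babu, and D. P. Palomar, "Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions," *IEEE Transactions on Signal Processing*, vol. 64, 2016.

[7] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *Journal of the Royal Statistical Society B*, vol. 79, 2017.

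[8] B. Sturmfels, S. Timme, and P. Zwiernik, "Estimating linear covariance models with numerical nonlinear algebra," *Algebraic Statistics*, vol. 11, 2020.

[9] D. Busbib and A. Wiesel, "The optimization landscape of Carathéodory decomposition of Toeplitz covariances," arXiv:2511.01605, 2025.

[10] V. D. Barnett, "Evaluation of the maximum-likelihood estimator where the likelihood equation has multiple roots," *Biometrika*, vol. 53, 1966.

[11] C. Améndola, M. Drton, and B. Sturmfels, "Maximum likelihood estimates for Gaussian mixtures are transcendental," arXiv:1508.06958, 2015.

[12] J. B. Copas, "On the unimodality of the likelihood for the Cauchy distribution," *Biometrika*, vol. 62, 1975.

[13] C. Fernández and M. F. J. Steel, "Multivariate Student-t regression models: Pitfalls and inference," *Biometrika*, vol. 86, 1999.

[14] E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations," *Theoretical Computer Science*, vol. 147, 1995.

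[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[16] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
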